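# On the Inertia of Directed Signed Graphs with Weak Negative Weights: A Forest Parity Law for Constant and Persistently Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian dynamics of directed graphs with positive and negative weights are studied. First, it is shown that if cancellation in the coefficients of the characteristic polynomial is sufficiently small, then the ratios of consecutive coefficients give the sign and the order of magnitude of every growth rate, even when the edges switch in an arbitrary persistent manner. Secondly, for sufficiently weak negative weights of comparable size, the inertia is determined from the signed topology alone. If $\nu_j$ is the least number of negative edges in a forest with $j$ edges, the number of unstable modes is the number of odd increments $\nu_j-\nu_{j-1}$. Thirdly, for weights of any size on $N$ nodes and $K\ge3$, consensus under all constant rescalings of the edges by factors up to $2N^NK^c$ implies consensus under all time-varying or state-dependent rescalings by factors up to $K$. The exponent $c$ depends only on $N$. It is not explicit, and it must grow at least linearly in $N$.

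## 1. Introduction

In many social, neural and engineered networks, each agent reacts to the differences between its own state and those of its neighbors. Attractive interactions carry positive weights and repulsive ones carry negative weights. With constant weights, the agents reach consensus exactly when the Laplacian matrix has a simple zero eigenvalue and all other eigenvalues have positive real parts. The signs of the weights are often known, while their magnitudes are uncertain and change with time. It is therefore important to know what the signed topology alone decides.

For connected undirected graphs, Bronski and DeVille [3] found sharp topological bounds on the inertia. When the negative weights are weak, the number of unstable modes is one less than the number of components of the positive subgraph. Consensus thus requires a connected positive subgraph, and effective resistances describe how much negative weight it tolerates [5, 17].

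For directed graphs the picture is incomplete. Small negative weights are tolerated when the positive subgraph is suitably connected [12, 14]. Eventual positivity gives further sufficient conditions, although time variation can destabilize a signed network [7]. Ahmadizadeh, Shames, Martin and Nešić [1, Question 2] asked which sets of node pairs are *sensitive*, meaning that infinitesimal negative weights on them produce an eigenvalue with negative real part. They found a sufficient condition by first-order perturbation theory and noted that the method is inconclusive in the remaining cases. They also gave a numerical example in which weak negative edges create a consensus that the positive edges cannot produce.

We obtain the following results.

1. If the characteristic polynomial has little cancellation, its coefficients determine the stable and unstable dimensions and the order of every rate, under all persistent switching of the edges (Theorem 1).
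2. Sufficiently weak negative weights of comparable size, the setting of [1, Theorem 4], always satisfy this hypothesis. This yields an exact count of the unstable modes, computable in polynomial time, and a necessary and sufficient condition for consensus (Theorem 2). Nothing is assumed about the positive subgraph.
3. For weights of any size, a large enough margin against constant multiplicative uncertainty implies a prescribed margin against time-varying uncertainty, uniformly in the weights (Theorem 3). The required margin is at least exponential in the number of nodes (Theorem 4).

Our tools descend from the theory of Markov chains with rare transitions, where the weights are non-negative and constant. There, optimal forests give the orders of the eigenvalues [15, 8], and hierarchical reductions are developed in [6, 13, 10]. We borrow the idea of tracking negligible terms from [13], the ordering of products of rates from [10], and the comparison of forests before and after aggregation from [16]. We also use standard ideas for two-time-scale decoupling [9] and for time-varying consensus with non-negative weights [11]. The new ingredient is an exact reduction that preserves the signs of optimal forests when the weights are signed and vary measurably in time.

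Section 2 fixes the notation. Section 3 states the questions and answers them. Section 4 gives an application to nonlinear opinion dynamics, and Section 5 concludes. The reduction is proved in the appendices.

## 2. Preliminaries and Graph Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{osc}x=\max_ux_u-\min_ux_u$.

A directed signed graph $\mathcal G$ has $N\ge2$ nodes, a set $\mathcal E$ of edges without loops, and non-zero real weights $a_e$. An edge $(u,v)$ means that $u$ senses $v$. The Laplacian matrix is given by $[Lx]_u=\sum_va_{uv}(x_u-x_v)$. A *root class* is a strongly connected component with no outgoing edge. We let $d$ be the number of root classes and put $n=N-d$.

A *forest* is a set of edges with no directed cycle and at most one edge leaving each node. The nodes that no edge of the forest leaves are its *roots*. If every node can reach a set $R$ along some given edges, then those edges contain a forest with root set $R$. Hence forests exist of exactly the sizes $0,\dots,n$. There are at most $N^N$ forests. A forest is *odd* if it has an odd number of negative edges.

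Put $a(F)=\prod_{e\in F}a_e$. The matrix-forest theorem [4] states that
$$\det(\lambda I+L)=\sum_{j=0}^np_j\lambda^{N-j},\qquad p_j=\sum_{|F|=j}a(F).\tag{1}$$
A tilde refers to the *unsigned* graph with weights $|a_e|$. Thus $\tilde p_j=\sum_{|F|=j}|a(F)|>0$.

**Definition 1.** The *cancellation* and the *frustration* of $\mathcal G$ are
$$\chi=\max_j\Big(1-\frac{|p_j|}{\tilde p_j}\Big),\qquad \varphi=\max_j\Big(1-\frac{p_j}{\tilde p_j}\Big).$$

Clearly $\chi\le\varphi$. A *modulation* is a family of measurable functions $b_e:\mathbb R\to[0,1]$. It defines the system
$$\dot x_u=\sum_va_{uv}\,b_{uv}(t)\,(x_v-x_u).\tag{2}$$
The system *reaches consensus* if $\operatorname{osc}x(t)\to0$ as $t\to\infty$ for every solution.

Throughout, $K\ge3$. A modulation is *$K$-persistent* if
$$\int_t^{t+\ln K}b_e(s)\,ds\ge 1/K\qquad\text{for all }e\text{ and }t.$$
This includes every modulation with values in $[1/K,1]$. It also allows edges to switch off: if each $b_e$ has integral at least $\alpha>0$ over every window of some fixed length, then the modulation is $K$-persistent for large $K$.

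The next notion replaces the spectrum for time-varying systems.

**Definition 2.** Let $\rho_1,\dots,\rho_n$ be non-zero reals and let $C\ge1$. A linear system on $\mathbb R^N$ has a *$C$-splitting with rates $\rho_j$* if there are a partition $J_1,\dots,J_h$ of $\{1,\dots,n\}$ and a decomposition $\mathcal S_0\oplus\dots\oplus\mathcal S_h$ of its solution space, with $\dim\mathcal S_l=|J_l|$ for $l\ge1$, such that:

- (a) the components $x^l$ of any solution $x$ satisfy $\|x^l(t)\|\le C\|x(t)\|$ for all $t$;
- (b) if $x\in\mathcal S_0$, then $\|x(t)\|\le C\|x(s)\|$ for all $s,t$;
- (c) if $x\in\mathcal S_l$, $j\in J_l$ and $\rho_j(t-s)\ge0$, then
$$C^{-1}e^{-C\rho_j(t-s)}\|x(s)\|\le\|x(t)\|\le Ce^{-\rho_j(t-s)/C}\|x(s)\|.$$

Positive rates describe decaying modes, and negative rates describe growing ones.

**Lemma 1.** *Suppose that (2) has a $C$-splitting with rates $\rho_j$.*

1. *If the modulation is constant, the Laplacian matrix of (2) has as many eigenvalues with positive (negative) real part as there are positive (negative) rates. Its other $d$ eigenvalues are zero.*
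2. *Consensus is reached if and only if $d=1$ and all rates are positive. In that case, with $\rho=\min_j\rho_j$,*
$$\operatorname{osc}x(t)\le2NC^2e^{-\rho(t-s)/C}\operatorname{osc}x(s),\qquad t\ge s.\tag{3}$$

*Proof.* By (a)–(c), the solutions tending to zero as $t\to+\infty$ form the sum of the spaces with positive rates. The same holds for $t\to-\infty$ and negative rates. Together with (1), this proves the first statement.

If $d>1$, a solution starting with different constant values on two root classes keeps those values. If some rate is negative, a solution grows exponentially. Its oscillation cannot stay bounded, since otherwise $\dot x$ would be bounded.

Conversely, let $d=1$ and let all rates be positive. The solution $\mathbf 1$ is bounded on $\mathbb R$, so it spans $\mathcal S_0$. Subtract a constant from $x$ so that $\|x(s)\|\le\operatorname{osc}x(s)$. Then (3) follows from $\operatorname{osc}x(t)\le2\sum_{l\ge1}\|x^l(t)\|$. ∎

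**Example 1.** Let $\mathcal H_\ell$ have nodes $0,\dots,\ell$, negative edges $(u,u+1)$ for $0\le u<\ell$, and positive edges $(u,0)$ for $1\le u<\ell$. Its only root class is $\{\ell\}$, which no positive edge enters. The positive edges form a forest of size $\ell-1$. The only forest of size $\ell$ is the path of negative edges. △

## 3. Problem Formulation and Results

Subsection 3.1 contains the general theorem. Subsection 3.2 applies it to weak negative weights, and Subsection 3.3 to robustness for weights of any size.

### 3.1. Directed signed graphs with little cancellation

**Question 1.** When does the characteristic polynomial of $L$ determine the behavior of (2) for all persistent modulations?

Let $\Phi(t,s)$ be the transition matrix of (2). Let $\tilde\Phi(t,s)$ be that of the unsigned graph under the same modulation.

**Theorem 1.** *For every $N$ there is $c=c(N)\ge1$ with the following property. Let $\mathcal G$ have $N$ nodes and $|a_e|\le1$, and let the modulation be $K$-persistent.*

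1. *If $\chi\le K^{-c}$, then (2) has a $K^c$-splitting with rates $\rho_j=p_j/p_{j-1}$. In particular, its unstable dimension equals the number of sign changes in $p_0,\dots,p_n$.*
2. *If $\varphi\le K^{-c}$, then also $\|\Phi(t,s)-\tilde\Phi(t,s)\|\le1/K$ for all $t\ge s$.*

The theorem places no lower bound on the weights, so the rates may lie on arbitrarily distant time scales.

*Proof.* We use the notation of Appendix A. Suppose that for each integer $m\ge1$ there is a counterexample with $c=m$, and put $w_e=|a_e|$. Pass to a subsequence on which the same statement fails and on which the edge set and the signs of all $a_e$ and $p_j$ are fixed. By a diagonal argument, we may also assume that $\ln(\alpha/\beta)/\ln K$ converges in $[-\infty,\infty]$ for any two products $\alpha,\beta$ of the $w_e$. Then (S1)–(S3) hold with $q_e=a_eb_e$.

Since $\chi\le K^{-m}$, we have $|p_j|\asymp\tilde p_j\asymp W_j$. The forests of size $j$ whose sign is opposite to that of $p_j$ have total absolute weight $(\tilde p_j-|p_j|)/2\ll W_j$. None of them is optimal, so (S4) holds with $\eta_j=\operatorname{sign}p_j$.

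Lemma 5 now gives a $C$-splitting with rates $p_j/p_{j-1}$ and $C\lesssim1$. For large $m$ we have $C\le K^m$, so the first statement holds. If $\varphi\le K^{-m}$, then all $\eta_j=1$. Lemma 5, applied to the signed and the unsigned systems, gives $\|\Phi-\tilde\Phi\|\ll1$. The second statement therefore also holds for large $m$, a contradiction. ∎

From now on, $c$ is the exponent of Theorem 1 and $C_K=2N^NK^c$.

### 3.2. Directed graphs with weak negative weights

Give each positive edge the weight $1$ and each negative edge the weight $-\epsilon$. Differences in magnitude between edges are carried by the modulation.

**Question 2.** For small $\epsilon$, how many unstable modes are there, and when is consensus reached?

Let $\nu(F)$ be the number of negative edges in $F$, and define
$$\nu_j=\min_{|F|=j}\nu(F),\qquad k_j=\nu_j-\nu_{j-1},\qquad n_{\rm odd}=|\{j:\ k_j\text{ is odd}\}|.$$
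The number $\nu_j$ is the lowest power of $\epsilon$ in $\tilde p_j$, so it is computable in polynomial time.

**Theorem 2.** *Consider any directed signed graph with weights $1$ and $-\epsilon$.*

1. *If $0<\epsilon\le1/C_K$, then for every $K$-persistent modulation, (2) has a $C_K$-splitting with rates $(-\epsilon)^{k_1},\dots,(-\epsilon)^{k_n}$.*
2. *If the modulation is constant with values in $[1/K,1]$ and $0<\epsilon<\frac14(N^2K)^{-2N}$, then the Laplacian matrix of (2) has exactly $n_{\rm odd}$ eigenvalues with negative real part and $d$ zero eigenvalues. All the others have positive real parts.*

*In both cases, consensus is reached if and only if $d=1$ and every $\nu_j$ is even.*

*Proof of 1.* The forests of size $j$ with exactly $\nu_j$ negative edges all have the same sign. The other forests of that size have total absolute weight at most $N^N\epsilon^{\nu_j+1}$. Hence
$$\chi\le2N^N\epsilon\le K^{-c},\qquad \tfrac12\le p_j/(-\epsilon)^{\nu_j}\le N^N.$$
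Theorem 1 applies, and $p_j/p_{j-1}$ equals $(-\epsilon)^{k_j}$ times a factor between $1/(2N^N)$ and $2N^N$.

*Proof of 2.* By the first statement and Lemma 1, the claim holds for small enough $\epsilon$. It suffices to show that the inertia is constant on the stated interval.

Let $\Delta$ and $\tilde\Delta$ be the polynomials (1) for the weights $a_eb_e$ and $|a_e|b_e$. The coefficient of $\lambda^d$ in $\Delta$ has modulus at least $\epsilon^{\nu_n}(K^{-N}-N^N\epsilon)>0$. So we need only show that $\Delta(\mathrm i\beta)\ne0$ for $\beta>0$.

The sequence $\nu_j$ is convex, by the first statement of Lemma 5 with $K=3$, $b_e=1$ and $\epsilon\to0$. Write $\beta=\epsilon^y$, choose an integer $k$ with $|y-k|\le\frac12$, and put $g=\min_j(\nu_j-kj)$. Call a forest $F$ *tight* if $\nu(F)-k|F|=g$.

Suppose that $\nu(F)-k|F|=g+r$ with $r\ge1$. By convexity and integrality, there is a tight forest $F'$ whose size differs from $|F|$ by at most $r$. Therefore
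$$\nu(F)-y|F|\ge\nu(F')-y|F'|+\tfrac12,$$
and the term of $F$ in $\tilde\Delta(\beta)$ is at most $K^N\sqrt\epsilon\,\tilde\Delta(\beta)$. For a tight forest, $(-1)^{\nu(F)}=(-1)^{g+kN}(-1)^{k(N-|F|)}$. It follows that
$$\big|\Delta(\mathrm i\beta)-(-1)^{g+kN}\tilde\Delta((-1)^k\mathrm i\beta)\big|\le2(NK)^N\sqrt\epsilon\,\tilde\Delta(\beta)<N^{-N}\tilde\Delta(\beta).\tag{4}$$

By the Dmitriev–Dynkin bound, every non-zero eigenvalue $\lambda$ of a Laplacian matrix with non-negative weights on $N$ nodes satisfies $|\arg\lambda|\le\pi/2-\pi/N$; see [2]. Hence
$$|\lambda\pm\mathrm i\beta|\ge\sin\!\big(\tfrac{\pi}{2N}\big)(|\lambda|+\beta)\ge(|\lambda|+\beta)/N.$$
Multiplying over the eigenvalues gives $|\tilde\Delta(\pm\mathrm i\beta)|\ge N^{-N}\tilde\Delta(\beta)$. With (4), this shows $\Delta(\mathrm i\beta)\ne0$.

Since $\nu_0=0$, all $k_j$ are even exactly when all $\nu_j$ are even. The consensus criterion now follows from Lemma 1 in the first case and from the eigenvalue count in the second. ∎

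**Remark 1.** In the setting of [1, Theorem 4], a set of negative edges is sensitive if and only if some $\nu_j$ is odd. That theorem assumes a negative edge from a root class of the positive subgraph to a node that reaches another such class along positive edges. This forces $k_j=1$ for some $j$, and is thus a special case.

For a connected graph with a symmetric sign pattern and $d^+$ positive components, we have $\nu_j=\max(0,j-N+d^+)$. Then $n_{\rm odd}=d^+-1$, which is the value found in [3].

**Example 1 (Continued).** For $\mathcal H_\ell$, we have $k_1=\dots=k_{\ell-1}=0$ and $k_\ell=\ell$. For small $\epsilon$, consensus is reached exactly when $\ell$ is even. For odd $\ell\ge3$ there is one unstable mode, with rate of order $\epsilon^\ell$, which no first-order test detects. △

**Example 2.** Consider the twelve-node graph of [1, Section 3.2], for which $\nu_9=0$. The negative edges $(7,9),(1,4)$ give $(\nu_{10},\nu_{11})=(1,2)$, hence two unstable modes. The negative edges $(3,4),(7,6),(6,5),(4,8)$ give $(\nu_{10},\nu_{11})=(2,4)$, hence consensus. Both outcomes were observed numerically in [1] for one choice of weights. By Theorem 2, they hold for every persistent modulation once $\epsilon$ is small. △

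When the negative weights are small but of unrelated sizes, a stronger parity condition is needed. Let $\mathcal E^-$ be the set of negative edges.

**Corollary 1.** *Fix the positive weights. The system $\dot x=-Lx$ reaches consensus for all sufficiently small negative weights, whatever their ratios, if and only if $d=1$ and, for each $j$, every inclusion-minimal member of $\{F\cap\mathcal E^-:|F|=j\}$ has even cardinality.*

*Proof.* Under this condition, each odd forest has a set of negative edges that strictly contains that of another forest of the same size. Hence $\varphi\to0$ as the negative weights tend to zero. After a common rescaling of the weights, Theorem 1 and Lemma 1 apply.

Conversely, consensus requires $d=1$ and all $p_j>0$. If a minimal set $S$ is odd, fix small negative weights on $S$ and let the other negative weights tend to zero. Then $p_j$ tends to a negative limit. ∎

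### 3.3. Directed graphs with negative weights of any size

We say that $\mathcal G$ has *margin* $\Lambda\ge1$ if (2) reaches consensus for every constant modulation with values in $[1/\Lambda,1]$. The next question is a version of Aizerman's problem.

**Question 3.** Does a margin against constant uncertainty protect against time-varying uncertainty, uniformly in the weights?

**Theorem 3.** *Let $\mathcal G$ be any directed signed graph with $|a_e|\le1$.*

1. *If $\mathcal G$ has margin $\Lambda$, then $d=1$ and $\varphi\le2N^N/\Lambda$.*
2. *If $d=1$ and $\varphi\le K^{-c}$, then every $K$-persistent modulation gives consensus. The estimate (3) holds with $C=K^c$ and $\rho=\min_jp_j/p_{j-1}$, and $\|\Phi(t,s)-\tilde\Phi(t,s)\|\le1/K$ for all $t\ge s$.*

*Consequently, margin $C_K$ implies all the conclusions of the second statement.*

*Proof.* Consensus with constant weights requires $d=1$ and positive coefficients in (1). Let $F$ be an odd forest of size $j$. Choose $b_e=1$ on $F$ and $b_e=1/\Lambda$ elsewhere. Every other forest of size $j$ has an edge outside $F$, so positivity of the $j$th coefficient gives
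$$0<-|a(F)|+\tilde p_j/\Lambda.$$
Summing over odd forests yields $\tilde p_j-p_j\le2N^N\tilde p_j/\Lambda$.

For the second statement, $\varphi<1$ makes all $p_j$ positive. Apply Theorem 1 and Lemma 1. ∎

Thus a signed network with a large margin behaves, for all time, almost like the network in which every negative edge has been made positive. The next theorem shows that some loss of margin is unavoidable.

**Theorem 4.** *Let $N\ge12$ be even, $K\ge4$, and $\epsilon=8K^{-(N-4)/8}\ln K$. On the nodes $\mathbb Z/N\mathbb Z$, give the edges $(u,u+1)$ weight $1$ and the edges $(u,u+N/2)$ weight $-\epsilon$. This graph has margin $\Lambda$ whenever $1\le\Lambda<1/(2N^2\epsilon)$. Nevertheless, some modulation with values in $[1/K,1]$ produces exponentially growing disagreement.*

*Proof.* For a constant modulation, put $\mu_u=1/b_{u,u+1}\in[1,\Lambda]$. Let $\bar x$ be the $\mu$-weighted mean of $x$, and let $V=\sum_u\mu_u(x_u-\bar x)^2$. Then
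$$\dot V\le-\sum_u(x_{u+1}-x_u)^2+2\epsilon N\Lambda(\operatorname{osc}x)^2\le-\Big(\frac1N-2\epsilon N\Lambda\Big)(\operatorname{osc}x)^2.$$
Since $V\le N\Lambda(\operatorname{osc}x)^2$, this proves the claim about the margin.

Let $h$ be a triangular wave with slopes $\pm1$, period $N$ and extreme values $\pm N/4$. Put $\theta=\frac14\ln K$ and $g=\tanh(\theta h)$, so that $g(\xi+N/2)=-g(\xi)$. Define
$$x_u(t)=e^{\epsilon t}g(\xi),\qquad \xi=u+K^{-1/2}t.$$
This solves (2) provided that, for almost every $\xi$,
$$K^{-1/2}g'(\xi)=b^+\big(g(\xi+1)-g(\xi)\big)+\epsilon(2b^--1)g(\xi),\tag{5}$$
where $b^+$ and $b^-$ modulate the positive and the negative edge leaving $u$.

Suppose that $[\xi,\xi+1]$ contains no extremum of $h$. There $g'$ has constant sign and $|(\ln|g'|)'|\le2\theta$. By the mean value theorem, (5) holds with $b^-=\frac12$ and some $b^+\in[1/K,1]$.

Otherwise, $|h|\ge N/4-1$ on this interval. Hence $|g'|\le4\theta e^{-2\theta(N/4-1)}=\epsilon/8$ and $|g|\ge\tanh2\theta\ge\frac12$ there. Then (5) holds with $b^+=1$ and some $b^-\in[\frac14,\frac34]$.

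Finally, $\operatorname{osc}x(t)\ge e^{\epsilon t}$, because some node is within distance one of each extremum of $h$. ∎

**Remark 2.** Letting $K\to\infty$ and comparing with Theorem 3 gives $c(N)\ge(N-4)/8$ for even $N\ge12$. Attaching one more node by an outgoing positive edge gives $c(N)\ge(N-5)/8$ for odd $N\ge13$. Already for $K=4$, the margin needed in Theorem 3 is exponential in $N$. Our proof that $c(N)$ is finite uses compactness and gives no explicit upper bound.

## 4. Application

Consider a social network with antagonistic and nonlinear interactions,
$$\dot x_u=\sum_va_{uv}\,g_{uv}(t,x_v-x_u),\qquad y^2/K\le y\,g_{uv}(t,y)\le y^2,\tag{6}$$
where $|a_e|\le1$ and each $g_{uv}$ is measurable in $t$ and continuous in $y$. Along a solution, put $b_{uv}(t)=g_{uv}(t,y)/y$ with $y=x_v(t)-x_u(t)$. Set $b_{uv}(t)=1$ when $y=0$ or $t<0$. The solution then satisfies (2) with a $K$-persistent modulation.

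Suppose that $d=1$ and $\varphi\le K^{-c}$. By Theorem 3, the network (6) reaches consensus exponentially from every initial condition. Since $\tilde\Phi$ is stochastic, no opinion ever leaves the initial range by more than $\operatorname{osc}x(0)/(2K)$.

For the weights $1$ and $-\epsilon$, these hypotheses hold whenever $d=1$, all $\nu_j$ are even and $\epsilon\le1/C_K$. In $\mathcal H_2$, for instance, agent 0 distrusts agent 1, who trusts agent 0 and distrusts the stubborn agent 2. Nobody trusts agent 2. Yet when the distrust is weak, all opinions converge to that of agent 2, for all nonlinearities allowed in (6).

## 5. Conclusion

For sufficiently weak negative weights of comparable size, the inertia of a directed signed graph is fixed by the parities of the minimum numbers of negative edges in its forests. The same count holds under persistent switching. For weights of any size, small frustration together with a single root class is necessary and sufficient for a large consensus margin, up to a power-law change of the margin. The true growth of the exponent $c(N)$ remains open.

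## Appendix A

In the appendices, all numerical quantities depend on an index $m\to\infty$. This includes $K\ge3$ and $T=\ln K$. Graphs and signs are fixed, and all assertions are meant for large $m$. We write:

- $\alpha\lesssim\beta$ if, for some fixed $\mu$, $\alpha\le K^\mu\beta$ for all large $m$;
- $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$;
- $\alpha\ll\beta$ if, for every fixed $\mu$, $\alpha\le K^{-\mu}\beta$ for all large $m$.

Bounds on functions are uniform in time. Note that $T$, $e^T$ and all positive constants are $\asymp1$.

Consider a sequence of systems $\dot x_u=\sum_vq_{uv}(t)(x_v-x_u)$ on a fixed directed graph, together with positive *scales* $w_e$ and fixed signs $\sigma_e$. Let $W_j=\max_{|F|=j}w(F)$. A forest is *optimal* if $w(F)\asymp W_{|F|}$. An edge is *essential* if it lies in an optimal forest.

**Definition 3.** Such a sequence is a *scaled network* if the following hold.

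- **(S1)** Any two products of scales, with repetitions and the empty product allowed, are related by $\ll$, $\asymp$ or $\gg$.
- **(S2)** Every edge satisfies $|q_e|\lesssim w_e$.
- **(S3)** Every essential edge satisfies $q_e=w_e(\sigma_eb_e+\zeta_e)$, with measurable functions such that $|\zeta_e|\ll1$, $0\le b_e\lesssim1$, $w_eb_e\le1$ and $\int_t^{t+T}b_e\gtrsim1$.
- **(S4)** All optimal forests of size $j$ have the same sign $\prod_{e\in F}\sigma_e=\eta_j$.

Its *rates* are $\rho_j=\eta_j\eta_{j-1}W_j/W_{j-1}$.

For the rest of this appendix, assume that there is at least one edge. We make two normalizations.

First, let $\theta\le1$ be the supremum of $w_eb_e(t)$ over all essential edges and all times. Then $\theta\asymp W_1$. Use $\theta t$ as the time variable and divide all $q_e$ and $w_e$ by $\theta$. The lower bound on the integrals in (S3) loses at most a factor $2$, because $\theta\lfloor1/\theta\rfloor\ge\frac12$.

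Secondly, if $\eta_1=-1$, reverse time. This replaces $q_e(t)$, $\sigma_e$ and $\eta_j$ by $-q_e(-t)$, $-\sigma_e$ and $(-1)^j\eta_j$.

Both operations preserve (S1)–(S4), and they transform the rates exactly as they transform a splitting. We may therefore assume that
$$W_1\asymp1,\qquad\eta_1=1.$$

Call an edge *fast* if $w_e\asymp1$ and *slow* otherwise. Each fast edge is an optimal forest of size one, so it is essential and positive. Write $v\rightsquigarrow u$ if a possibly empty path of fast edges leads from $v$ to $u$. Let $U_1,\dots,U_{\hat N}$ be the root classes of the fast subgraph, and put $f=N-\hat N\ge1$.

Write the system as
$$\dot x=(A+B)x,$$
where $-A(t)$ is the Laplacian matrix of the fast edges with weights $w_eb_e(t)$. Choose a positive $\delta\ll1$ that bounds $w_e$ on slow edges and $|\zeta_e|$ on fast edges. Then $B\mathbf 1=0$ and $\|B\|\lesssim\delta$.

Let $P(t,s)$ be the transition matrix of $A$. The next lemma is a time-varying counterpart of [1, Lemma 2].

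**Lemma 2.** *There are row-stochastic matrices $\Gamma(t)\in\mathbb R^{N\times\hat N}$ and $M(t)\in\mathbb R^{\hat N\times N}$, and a number $\gamma\asymp1$, with the following properties.*

1. *$\dot\Gamma=A\Gamma$, $\dot M=-MA$ and $M\Gamma=I$.*
2. *The matrix $G(t,s)=P(t,s)-\Gamma(t)M(s)$ satisfies $\|G(t,s)\|\lesssim e^{-\gamma(t-s)}$ for $t\ge s$.*
3. *$M_{iu}\gtrsim1$ if $u\in U_i$, and $\Gamma_{vi}\gtrsim1$ if $v\rightsquigarrow U_i$. All other entries of $M$ and $\Gamma$ vanish.*
4. *$P_{vu}(t,s)=0$ unless $v\rightsquigarrow u$. If $v\rightsquigarrow u$ and $NT\le t-s\le(N+1)T$, then $P_{vu}(t,s)\gtrsim1$.*

*Proof.* For $t\ge s$, the matrix $P(t,s)$ is stochastic. Since $A+NI\ge0$ entrywise, the Peano–Baker series gives the support statement in 4 and the bounds
$$P_{uu}(t,s)\ge e^{-N(t-s)},\qquad P_{uv}(t,s)\ge e^{-N(t-s)}\int_s^tA_{uv}\quad(u\ne v).$$
Multiplying along a path and using (S3) proves 4, with a common lower bound $\kappa\asymp1$, $\kappa<1$.

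Put $H(\tau)=(1-\kappa)^{\lfloor\tau/(NT)\rfloor}$. Each row of $P(t,s)$ has mass at most $H(t-s)$ outside $\bigcup_iU_i$. The monotone limits
$$\Gamma_{vi}(t)=\lim_{s\to-\infty}\sum_{u\in U_i}P_{vu}(t,s)$$
are therefore approached with error at most $H(t-s)$.

Within $U_i$, each time step of length $NT$ contracts the oscillation of a column of $P$ by the factor $1-\kappa$. The minimum of the column does not decrease in $t$, and its maximum does not increase. Hence, for $v\in U_i$, the limit $M_{iu}(s)=\lim_{t\to\infty}P_{vu}(t,s)$ exists, is independent of $v$, and is approached with error at most $H(t-s)$. Statement 3 follows from 4 and these monotonicity properties.

Splitting $P(t,s)$ at $(t+s)/2$ gives $\|G(t,s)\|\lesssim H((t-s)/2)$. This proves 2 with $\gamma=\kappa/(2NT)$. Passing to the limit in the composition rule for $P$ gives $\Gamma(t)=P(t,s)\Gamma(s)$ and $M(s)=M(t)P(t,s)$. These identities and the supports of $M$ and $\Gamma$ prove 1. ∎

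A *letter* is a pair $(u,v)$ that is an edge or has $u=v$. A slow edge $e$ has weight $w_e$. All other letters are *idle* and have weight $\delta$. For $i\ne j$, a *word from $i$ to $j$* is a sequence of letters $\pi=((u_1,v_1),\dots,(u_k,v_k))$ such that
$$u_1\in U_i,\qquad v_l\rightsquigarrow u_{l+1}\ \ (l<k),\qquad v_k\rightsquigarrow U_j.$$
Its weight $\omega(\pi)$ is the product of the weights of its letters.

Deleting an idle letter leaves a word. If $u_l=u_{l'}$ with $l<l'$, so does deleting the letters $l,\dots,l'-1$. Hence the largest weight $\hat w_{ij}$ of a word from $i$ to $j$ is attained with at most $N$ letters, all slow. Moreover,
$$\hat w_{ij}\le\delta,\qquad \omega(\pi)\le\delta^{k-N}\hat w_{ij}\ \ \text{ if $\pi$ has $k>N$ letters.}\tag{7}$$

The *reduced graph* has nodes $1,\dots,\hat N$ and an edge $(i,j)$ with scale $\hat w_{ij}$ whenever a word from $i$ to $j$ exists. Hats refer to this graph. It inherits (S1), since each $\hat w_{ij}$ is $\asymp$ a fixed product of scales.

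A word is *dominant* if $\omega(\pi)\asymp\hat w_{ij}$. Dominant words exist for every reduced edge and consist of at most $N$ slow edges. Every other word has $\omega(\pi)\ll\hat w_{ij}$. The sign of a dominant word is the product of the signs of its edges.

**Lemma 3.**

1. *For $j\le f$, we have $W_j\asymp1$ and $\eta_j=1$. Moreover, $\hat n=n-f$ and $\hat W_k\asymp W_{f+k}$ for $0\le k\le\hat n$.*
2. *The dominant words of an essential reduced edge $(i,j)$ consist of essential edges and have a common sign $\hat\sigma_{ij}$. With these signs, every optimal reduced forest of size $k$ has sign $\eta_{f+k}$.*
3. *In such a word, none of $u_2,u_3,\dots$ lies in $\bigcup_hU_h$.*

*Proof of 1.* The fast edges contain a forest of size $f$, and they are positive. This gives the first assertion. Fix a representative $r_i$ in each $U_i$.

Let $\hat F$ be a reduced forest of size $k$, and choose a dominant word for each of its edges. Along the letters of these words and the fast edges, every node reaches the representative of a root of $\hat F$. These edges therefore contain a forest $F$ with $\hat N-k$ roots, that is, of size $f+k$. It satisfies
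$$w(F)\gtrsim\hat w(\hat F).\tag{8}$$
In fact $w(F)\gg\hat w(\hat F)$, unless the chosen letters are all distinct and all belong to $F$.

For the converse, let $D(u,v)\le1$ be the largest product of the scales of the slow edges on a walk from $u$ to $v$. Put $D(u,v)=0$ if there is no such walk. Then $D(u,v)D(v,v')\le D(u,v')$ and $D(r_i,r_j)=\hat w_{ij}$. Regard a forest $F$ of size $f+k$ as a forest in the complete directed graph with weights $D$. It has $\hat N-k$ roots, and its $D$-weight is $\gtrsim w(F)$.

We remove the non-representative nodes one at a time. Let $v$ be such a node, and let $r$ be a representative with $v\rightsquigarrow r$. Then $D(u,r)\ge D(u,v)$ for all $u$. Delete $v$ and its outgoing edge, and treat each forest edge $(u,v)$ as follows.

- If it is not on the forest path starting at $r$, replace it by $(u,r)$.
- If it is on that path, replace it by $(u,v')$, where $(v,v')$ was the edge leaving $v$. If $v$ was a root, delete the edge instead.

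The path starting at $r$ still ends at a root, and every new edge leads into that path. So no cycle is created. The number of roots does not increase, and the $D$-weight does not decrease.

We end with a reduced forest that has at least $k$ edges and weight $\gtrsim w(F)$. Deleting surplus edges does not decrease its weight. Together with (8), this proves 1.

*Proof of 2.* Let $\hat F$ be optimal. By 1, the forest $F$ in (8) is optimal, and the relation $\gg$ is impossible. Hence the chosen letters are distinct and are exactly the slow edges of $F$. They are therefore essential, and the product of their signs is $\eta_{f+k}$. Changing one chosen word while keeping the others shows that all dominant words of that edge have the same sign.

*Proof of 3.* Let $(i,j)$ belong to an optimal reduced forest $\hat F$. Suppose that a dominant word has $u_l\in U_h$ for some $l\ge2$, and cut the word before its $l$th letter. Both parts have weight $\ll1$. If $h\in\{i,j\}$, one part is a word from $i$ to $j$ of weight $\gg\hat w_{ij}$, which is impossible. Otherwise,
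$$\hat w_{ij}\lesssim\hat w_{ih}\hat w_{hj}.$$

If $\hat F$ has no path from $h$ to $i$, replace $(i,j)$ by $(i,h)$. If it has such a path, let $(h,h')$ be its first edge, and replace $(i,j),(h,h')$ by $(i,h),(h,j)$. In this second case the forest path from $j$ avoids both $i$ and $h$, so no cycle arises. In both cases we obtain a forest of the same size and of weight $\gg\hat w(\hat F)$, by (7). This contradicts optimality. ∎

**Lemma 4.** *There are matrices $X(t)\in\mathbb R^{N\times\hat N}$ and $Q(t)\in\mathbb R^{\hat N\times\hat N}$, with $\|X-\Gamma\|\ll1$ and $\|Q\|\ll1$, such that*
$$\dot X=(A+B)X-XQ,\qquad MX=I,\qquad Q=MBX.\tag{9}$$
*The system $\dot y=Qy$ is a scaled network on the reduced graph, with $\hat\eta_k=\eta_{f+k}$. Its functions $\hat b_{ij}$ depend only on the $w_e$ and $b_e$.*

*Proof.* The operator $(\mathcal IZ)(t)=\int_{-\infty}^tG(t,s)Z(s)\,ds$ has norm $\lesssim1$ on bounded functions. Define
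$$X_0=\Gamma,\qquad X_k=\mathcal I\Big[BX_{k-1}-\sum_{l=0}^{k-1}X_lMBX_{k-1-l}\Big].\tag{10}$$
By comparison with the Catalan recursion, the full expansion of $X_k$ has at most $8^k$ terms. Each contains $k$ factors $B$ and $k$ operators $\mathcal I$. Hence $\|X_k\|\le(C\delta)^k$ for some $C\lesssim1$.

The sum $X=\sum_kX_k$ therefore converges. With $Q=MBX$, it satisfies the stated bounds and
$$X=\Gamma+\mathcal I[BX-XQ].$$
Since $M(t)G(t,s)=0$, we have $MX=I$, and so $M(BX-XQ)=0$. Differentiating, with $G(t,t)=I-\Gamma M$, gives (9). Every term of $Q$ ends with $B\Gamma$, so $Q\mathbf 1=0$. Thus $-Q$ is the Laplacian matrix with weights $Q_{ij}$, $i\ne j$.

Expand $[MBX_{k-1}]_{ij}$ by choosing an entry $(u_l,v_l)$ in each of its $k$ factors $B$, from left to right. Between consecutive factors $B$ stands a product of matrices $G$ and $\Gamma M$. By Lemma 2, these matrices are supported on the transitive relation $\rightsquigarrow$. Hence only words from $i$ to $j$ contribute:
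$$Q_{ij}=\sum_\pi Q_\pi,\qquad |Q_\pi|\le C^k\omega(\pi)\ \text{ if $\pi$ has $k$ letters},$$
for a possibly larger $C\lesssim1$. There are at most $N^{2k}$ words with $k$ letters. By (7), the words with $k>N$ contribute $\ll\hat w_{ij}$ in total. The finitely many shorter non-dominant words also contribute $\ll\hat w_{ij}$. In particular, (S2) holds.

Now let $(i,j)$ be essential, and let $\pi=(e_1,\dots,e_k)$ be dominant. By Lemma 3, the columns of $M$ indexed by $u_2,\dots,u_k$ vanish. Every term that uses the sum in (10) has a factor $M$ immediately before some $B$ other than the first, so it contributes nothing to $Q_\pi$. For the same reason, $G_{v_{l-1}u_l}=P_{v_{l-1}u_l}$. With $t_1=t$, we obtain
$$Q_\pi(t)=M_{iu_1}(t)\,q_{e_1}(t)\int\limits_{t>t_2>\dots>t_k}\prod_{l=2}^k\Big[P_{v_{l-1}u_l}(t_{l-1},t_l)\,q_{e_l}(t_l)\Big]\Gamma_{v_kj}(t_k)\,dt_2\cdots dt_k,\tag{11}$$
where there is no integration if $k=1$.

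Let $b_\pi\ge0$ be the expression (11) with each $q_e$ replaced by $b_e$. The kernels in (11) are entries of $G$, so they decay exponentially and $b_\pi\lesssim1$. All the edges $e_l$ are essential, so (S3) gives
$$|Q_\pi-\hat\sigma_{ij}\,\omega(\pi)\,b_\pi|\ll\omega(\pi).$$
Restrict each difference $t_{l-1}-t_l$ to $[NT,(N+1)T]$. Statements 3 and 4 of Lemma 2, together with (S3), then give $b_\pi(t)\gtrsim b_{e_1}(t)$. Therefore
$$\hat b_{ij}=\sum_{\pi\text{ dominant}}\frac{\omega(\pi)}{\hat w_{ij}}\,b_\pi$$
satisfies (S3). The bound $\hat w_{ij}\hat b_{ij}\le1$ holds because $\hat w_{ij}\ll1$. Finally, (S4) and the value of $\hat\eta_k$ come from Lemma 3. ∎

## Appendix B

The following lemma is used in the proofs of Theorems 1 and 2.

**Lemma 5.** *Every scaled network has the following properties.*

1. *Its rates satisfy $|\rho_1|\gtrsim|\rho_2|\gtrsim\dots\gtrsim|\rho_n|$.*
2. *It has a $C$-splitting with rates $\rho_j$, for some $C\lesssim1$.*
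3. *Suppose that all $\eta_j=1$, and that a second scaled network has the same graph, the same $w_e$ and $b_e$, and all $\eta_j=1$. Then the two transition matrices differ by $\ll1$, uniformly for $t\ge s$.*

*Proof.* We use induction on the number of nodes. If there are no edges, all solutions are constant and the claims are immediate. Otherwise, normalize as in Appendix A. The reduced network of Lemma 4 has fewer nodes. By Lemma 3, the rates $\rho_1,\dots,\rho_f$ are positive and $\asymp1$. Also, $\rho_{f+k}/\hat\rho_k$ is positive and $\asymp1$, and $|\hat\rho_1|\ll1$. Statement 1 follows by induction.

For a solution $x$, put $y=Mx$ and $z=x-Xy$. By (9),
$$\dot y=Qy+MBz,\qquad \dot z=(A+B')z,\qquad Mz=0,\tag{12}$$
where $B'=B-XMB$ satisfies $MB'=0$ and $\|B'\|\ll1$. Conversely, every solution of (12) gives a solution $x=z+Xy$. The equation for $z$ preserves the constraint $Mz=0$, so the admissible functions $z$ form a space of dimension $f$.

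Since $Mz=0$ and $MB'=0$, variation of constants gives
$$z(t)=G(t,s)z(s)+\int_s^tG(t,\tau)B'(\tau)z(\tau)\,d\tau.\tag{13}$$
By Gronwall's inequality, $\|z(t)\|\lesssim e^{-\gamma(t-s)/2}\|z(s)\|$ for $t\ge s$.

Let $\Psi$ be the transition matrix of $Q$. We have $\|\Psi(t,s)\|\le e^{\gamma|t-s|/4}$, because $\|Q\|\ll1$. Hence
$$y_z(t)=-\int_t^\infty\Psi(t,\tau)M(\tau)B(\tau)z(\tau)\,d\tau$$
converges, solves the first equation of (12), and satisfies $\|y_z(t)\|\ll\|z(t)\|$.

The *fast solutions* $z+Xy_z$ form a space of dimension $f$, and their norms are $\asymp\|z(t)\|$. They satisfy the upper bound in Definition 2(c) for $J_1=\{1,\dots,f\}$. They satisfy the lower bound because $\|A+B\|\lesssim1$.

Every solution $x$ is uniquely the sum of a fast solution and a *slow solution* $Xy_0$ with $\dot y_0=Qy_0$. Both components are $\lesssim\|x(t)\|$ at every time, since $\|z(t)\|\lesssim\|x(t)\|$. Moreover, $\|Xy_0\|\asymp\|y_0\|$, because $MX=I$. Thus $X$ carries the splitting of the reduced network, given by induction, to a splitting of the slow solutions. This proves 2.

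If all $\eta_j=1$, no time reversal is needed. Statement 2 for the reduced network then gives $\|\Psi(t,s)\|\lesssim1$ for $t\ge s$. Let $x(s)=\xi$ with $\|\xi\|\le1$. Up to errors $\ll1$, we have
$$z(s)=(I-\Gamma(s)M(s))\xi,\qquad y_0(s)=M(s)\xi.$$
Using (13) and $G(t,s)\Gamma(s)=0$, we find that the transition matrix $\Phi$ of the network satisfies
$$\big\|\Phi(t,s)-G(t,s)-\Gamma(t)\Psi(t,s)M(s)\big\|\ll1,\qquad t\ge s.$$
The matrices $G$, $\Gamma$ and $M$, and the reduced data $\hat w_{ij}$ and $\hat b_{ij}$, depend only on the $w_e$ and $b_e$. They are therefore the same for both networks. By induction, the two matrices $\Psi$ differ by $\ll1$. This proves 3. ∎
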